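# A Short Proof of the Error Bound for ℓ₁- and ℓ₂-Norm Joint Regularization Based Sparse Signal Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chen, Zhou, and Li bounded the error made when a real signal is reconstructed from noisy linear measurements by minimizing $\lambda\|\mathbf x\|_1-\tau\|\mathbf x\|_2$, where $\lambda>0$, $\tau\ge0$, and the restricted isometry constant $\delta_{2K}$ is small enough. We give a short, self-contained proof of their theorem. It uses neither a partition of the error into blocks nor a convex decomposition into sparse vectors, but a one-line estimate for a single auxiliary vector. The proof needs only $\sqrt2\,\delta_{2K}+\tau/(\lambda\sqrt K)<1$, which is weaker than the original hypothesis, and neither error constant is larger than the original one. For $\tau=0$, it reaches the known sharp threshold $\delta_{2K}<1/\sqrt2$ of Cai and Zhang.

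## 1. Introduction

In compressive sensing, a signal $\mathbf x\in\mathbb R^N$ that is sparse, or nearly so, has to be estimated from

$$\mathbf y=\mathbf A\mathbf x+\mathbf e,\qquad\|\mathbf e\|_2\le\epsilon,\tag{1}$$

where $\mathbf A\in\mathbb R^{M\times N}$ and $M<N$. Guarantees are usually expressed through the Restricted Isometry Property (RIP) [1]. The constant $\delta_{2K}$ is the least $\delta\ge0$ for which

$$(1-\delta)\|\mathbf v\|_2^2\le\|\mathbf A\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2\tag{2}$$

holds for all $\mathbf v$ with at most $2K$ nonzero entries.

Liu et al. [2] estimate $\mathbf x$ by minimizing $\lambda\|\cdot\|_1-\tau\|\cdot\|_2$, a weighted form of the $\ell_1-\ell_2$ penalty of [3]. Their main theorem bounds the reconstruction error under a condition on $\delta_{2K}$. Any proof of such a bound faces one difficulty: (2) concerns sparse vectors, and the error need not be sparse. The earlier treatments of this difficulty that are relevant here fall into three groups.

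*(i) Block Decomposition.* The error is sorted and cut into blocks of size $K$. Each block is compared with its predecessor, and the cross terms between blocks are bounded and summed. This is the method of Candès [4], of [2, 3], and of the recent paper [5]. Its shortest form is the textbook proof that $\delta_{2K}<1/3$ suffices for noise-free $\ell_1$ recovery [6, Theorem 6.9], [7, Section 15.3]. Andersson and Strömberg [8] refined it to $\delta_{2K}<4/\sqrt{41}$.

*(ii) Convex Decomposition.* The tail of the error is written as a convex combination of sparse vectors; see [9, 10]. Cai and Zhang [11] combined such a representation with a weighted quadratic identity and obtained the sharp condition $\delta_{2K}<1/\sqrt2$ for $\ell_1$ minimization. The method has been adapted to $\ell_1-\ell_2$ penalties [12, 13], to atomic norms [14], and to the LASSO [15].

*(iii) Dual Vectors.* Candès and Tao [1] build a dual certificate by iteration. They use the fact that the RIP lets a suitable vector in the range of $\mathbf A^T$ have only a few large entries outside a given support.

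In this paper we apply the observation behind (iii) just once, and leave the tail of the error undecomposed. If $\mathbf u$ holds the $K$ largest entries of the error, we select the largest entries of $(\mathbf I-\mathbf A^T\mathbf A)\mathbf u$ and apply the Cauchy–Schwarz inequality. This proves the theorem of [2] whenever $\sqrt2\,\delta_{2K}+\tau/(\lambda\sqrt K)<1$, a range that contains the original one. No earlier recovery theorem or lemma is invoked in the proof.

Section 2 states the model and the result to be proved. Section 3 derives the noise-free and noisy guarantees from one lemma, which is proved in the Appendix. Section 4 compares the argument with earlier ones, and Section 5 concludes.

## 2. The Sparse Signal Recovery Model

### 2.1. Problem Formulation

Fix $\lambda>0$, $\tau\ge0$, and an integer $K\ge1$, and write

$$F(\mathbf z)=\lambda\|\mathbf z\|_1-\tau\|\mathbf z\|_2,\qquad\delta=\delta_{2K},\qquad\rho=\frac{\tau}{\lambda\sqrt K}.$$

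The reconstruction problem is

$$P_{1,2,\epsilon}:\quad\min_{\mathbf z}\ F(\mathbf z)\quad\text{s.t.}\quad\|\mathbf y-\mathbf A\mathbf z\|_2\le\epsilon,\tag{3}$$

and $P_{1,2}$ denotes the case $\epsilon=0$. The vector $\mathbf v_S$ agrees with $\mathbf v$ on $S$ and vanishes elsewhere. "Largest" always refers to magnitude, with ties broken arbitrarily. Let $\Lambda_0$ index the $K$ largest entries of $\mathbf x$, and put $\sigma(\mathbf x)_1=\|\mathbf x_{\Lambda_0^C}\|_1$.

The main theorem of [2], Theorem 4 there, assumes

$$\delta<\min\left\{\frac{2-\sqrt2}{2},\ \frac{\lambda\sqrt K-(2+\sqrt2)\lambda\delta\sqrt K-\tau}{\sqrt2\,\tau}\right\},$$

with the second entry omitted if $\tau=0$. After clearing denominators, this is the condition

$$D:=1-(2+\sqrt2)\delta-(1+\sqrt2\,\delta)\rho>0.\tag{4}$$

The theorem asserts that every solution $\widehat{\mathbf x}$ of (3) satisfies

$$\|\widehat{\mathbf x}-\mathbf x\|_2\le2\alpha\epsilon+\beta\,\sigma(\mathbf x)_1,\qquad\alpha=\frac{2(1+\sqrt2)\sqrt{1+\delta}}{D},\quad\beta=\frac{2(1+\sqrt2\,\delta)}{\sqrt K\,D}.\tag{5}$$

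Its noise-free companion [2, Theorem 2] asserts exact recovery of $K$-sparse vectors under the slightly different condition

$$\rho<1,\qquad\delta<\min\left\{\frac{2-\sqrt2}{2},\ \frac{1-\rho}{(2+\sqrt2)(1-\rho)+2\rho}\right\}.\tag{6}$$

The requirement $\rho<1$ appears in the proof in [2], just before (A.8) there, rather than in the statement. It cannot simply be dropped. For very large $\tau$, the second inequality in (6) reduces to $\delta<(2-\sqrt2)/2$, while $F$ is unbounded below on the feasible set once $\tau>\lambda\sqrt N$.

We prove both theorems. The separate mutual-coherence result [2, Conclusion 1] is not considered here.

### 2.2. The Form of the RIP Used in the Analysis

Let $|U|\le2K$, and let $\mathbf A_U$ consist of the columns of $\mathbf A$ indexed by $U$. By (2), the symmetric matrix $\mathbf I-\mathbf A_U^T\mathbf A_U$ has its eigenvalues in $[-\delta,\delta]$. Hence we have the standard bound

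$$\big\|\big((\mathbf I-\mathbf A^T\mathbf A)\mathbf v\big)_U\big\|_2\le\delta\|\mathbf v\|_2\qquad\text{whenever }\operatorname{supp}\mathbf v\subseteq U.\tag{7}$$

Since $\mathbf A$ has a nonzero null vector, $\delta<1$ forces $2K<N$. Two disjoint index sets of size $K$ can therefore always be chosen below.

## 3. Signal Recovery via ℓ₁- and ℓ₂-Norm Joint Minimization

Throughout this section, put

$$D_0=1-\sqrt2\,\delta-\rho,\qquad\alpha_0=\frac{\sqrt{2(1+\delta)}}{D_0},\qquad\beta_0=\frac{2}{\sqrt K\,D_0}.$$

### 3.1. Noise-Free Signal Recovery

**Theorem 1.** *If $\sqrt2\,\delta+\rho<1$, then every $K$-sparse $\mathbf x$ is the unique solution of $P_{1,2}$ with $\mathbf y=\mathbf A\mathbf x$. In particular, this holds under (6).*

*Proof.* We use the following lemma, which is proved in the Appendix.

**Lemma 2.** *Assume $\sqrt2\,\delta+\rho<1$. Let $\mathbf x,\widehat{\mathbf x}\in\mathbb R^N$ satisfy $F(\widehat{\mathbf x})\le F(\mathbf x)$, and put $\mathbf h=\widehat{\mathbf x}-\mathbf x$. Then*

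$$\|\mathbf h\|_2\le\alpha_0\|\mathbf A\mathbf h\|_2+\beta_0\,\sigma(\mathbf x)_1.\tag{8}$$

If $\widehat{\mathbf x}$ is feasible and $F(\widehat{\mathbf x})\le F(\mathbf x)$, both terms on the right of (8) vanish, so $\widehat{\mathbf x}=\mathbf x$. In (6), the last denominator equals $2+\sqrt2(1-\rho)\ge2$. Thus (6) gives $2\delta+\rho<1$, which implies our hypothesis. □

### 3.2. Noisy Signal Recovery

**Theorem 3.** *Assume (1) and $\sqrt2\,\delta+\rho<1$. Then $P_{1,2,\epsilon}$ has a solution, and every solution $\widehat{\mathbf x}$ satisfies*

$$\|\widehat{\mathbf x}-\mathbf x\|_2\le2\alpha_0\epsilon+\beta_0\,\sigma(\mathbf x)_1.\tag{9}$$

*Proof.* Let $\widehat{\mathbf x}$ be any feasible point with $F(\widehat{\mathbf x})\le F(\mathbf x)$. Since $\mathbf x$ is feasible too, $\|\mathbf A(\widehat{\mathbf x}-\mathbf x)\|_2\le2\epsilon$, and Lemma 2 gives (9). The set of these points is therefore bounded. It is also closed and contains $\mathbf x$, so $F$ attains its minimum on it. The minimizers are exactly the solutions of (3). □

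**Corollary 4** (the main theorem of [2]). *Under (1) and (4), every solution of $P_{1,2,\epsilon}$ satisfies (5).*

*Proof.* We have $D_0=D+2\delta+\sqrt2\,\delta\rho\ge D>0$. So Theorem 3 applies, with $\alpha_0\le\alpha/(2+\sqrt2)$ and $\beta_0\le\beta$. □

The same comparison shows that Lemma 2 contains [2, Lemma 3].

## 4. Comparison with Earlier Proofs

### 4.1. The Steps That Are Removed

All the proofs in groups (i) and (ii) start from a cone inequality, and so does ours. They differ in how they bring the RIP to bear on the tail of the error.

| Proof | Treatment of the tail | Use of the RIP |
|---|---|---|
| Liu et al. [2] | Ordered blocks and a lemma on their sum | Polarization for two leading blocks against every later block, then completion of squares |
| Textbook proof [6, 7] (noise-free, $\tau=0$) | Ordered blocks and comparison of consecutive blocks | A lower bound on the first block, and a cross-term lemma summed over the other blocks |
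| Cai and Zhang [11] ($\tau=0$) | Convex decomposition, proved by induction | A weighted identity with two tuned parameters, then a quadratic inequality |
| This paper | The threshold inequality (A.3) | Inequality (7) on one index set, and the upper bound in (2) for one vector |

Our proof has no family of blocks or sparse vectors to construct and sum over, and no parameter to tune. The noise, the approximation error, and the term $\tau\|\cdot\|_2$ are all absorbed in one linear inequality, (A.6).

### 4.2. Sources of the Ingredients

The individual ingredients are known.

- The cone inequality (A.1) is the one used in [2]. In this form it is stated in [13, Lemma 1].
- The bound (7) is standard; see [6, Chapter 6].
- Inequality (A.3) is an instance of the bathtub principle [16, Theorem 1.14]. It is the dual form of the convex decompositions in [9–11], which are the closest earlier work. Only this dual form is needed, and it is proved below in one line.
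- Controlling the tail jointly by its $\ell_1$- and $\ell_\infty$-norms also comes from [9–11]; see [15] as well.
- Estimating the diagonal and off-diagonal parts of the Gram matrix together has a precedent in [8].

The contribution is the way these are combined. We apply (A.3) to the single vector $(\mathbf I-\mathbf A^T\mathbf A)\mathbf u$, so that head and tail are handled by one Cauchy–Schwarz inequality, (A.4). We are not aware of an earlier proof along these lines, even for $\tau=0$.

### 4.3. Strength of the Condition

For $\tau=0$, Theorem 3 has the same threshold $1/\sqrt2$ and the same noise coefficient as [11, Theorem 2.1] at order $2K$. For every $\eta>0$, there are $K$ and a matrix with $\delta_{2K}<1/\sqrt2+\eta$ for which $\ell_1$ minimization fails to recover some $K$-sparse vector [17], [11, Theorem 2.2]. So the factor $\sqrt2$ in our hypothesis cannot be reduced uniformly in $K$ and $\tau$. We do not claim that the dependence on $\tau$ is optimal.

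## 5. Concluding Remarks

The error bound of Liu et al. follows from the cone inequality, one threshold estimate, and the Cauchy–Schwarz inequality. The argument is valid when $\sqrt2\,\delta_{2K}+\tau/(\lambda\sqrt K)<1$, which covers the hypotheses (4) and (6). The objective enters only through the inequality $\|\widehat{\mathbf x}\|_1-\|\mathbf x\|_1\le(\tau/\lambda)\|\widehat{\mathbf x}-\mathbf x\|_2$. The same proof therefore applies if $\tau\|\cdot\|_2$ is replaced by any function that is $\tau$-Lipschitz in the $\ell_2$-norm.

## Appendix

*Proof of Lemma 2.* We may assume $\mathbf h\ne\mathbf 0$. Let $S$ index the $K$ largest entries of $\mathbf h$, and put

$$\mathbf u=\mathbf h_S,\qquad\mathbf r=\mathbf h-\mathbf u,\qquad a=\|\mathbf u\|_2>0,$$

$$b=a+\rho\|\mathbf h\|_2+\frac{2\sigma(\mathbf x)_1}{\sqrt K},\qquad R=\sqrt{a^2+b^2}.$$

*Step 1: the cone inequality.* From $F(\widehat{\mathbf x})\le F(\mathbf x)$, the triangle inequality, and $\|\mathbf h_{\Lambda_0}\|_1\le\|\mathbf u\|_1$, we get

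$$\begin{aligned}\frac\tau\lambda\|\mathbf h\|_2\ge\|\mathbf x+\mathbf h\|_1-\|\mathbf x\|_1&\ge\|\mathbf h_{\Lambda_0^C}\|_1-\|\mathbf h_{\Lambda_0}\|_1-2\sigma(\mathbf x)_1\\&\ge\|\mathbf r\|_1-\|\mathbf u\|_1-2\sigma(\mathbf x)_1.\end{aligned}\tag{A.1}$$

Also $\|\mathbf u\|_1\le\sqrt K\,a$, and $\|\mathbf r\|_\infty\le a/\sqrt K$ by the choice of $S$. Hence

$$\|\mathbf r\|_1\le b\sqrt K,\qquad\|\mathbf r\|_\infty\le\frac b{\sqrt K},\qquad\|\mathbf h\|_2^2\le a^2+\|\mathbf r\|_1\|\mathbf r\|_\infty\le R^2.\tag{A.2}$$

*Step 2: the RIP.* Put $\mathbf g=(\mathbf I-\mathbf A^T\mathbf A)\mathbf u$. Let $T$ index the $K$ largest entries of $\mathbf g$ outside $S$, and let $t=\min_{i\in T}|g_i|$. Since $|g_i|\le t$ outside $S\cup T$, (A.2) gives

$$\langle\mathbf g,\mathbf r\rangle\le t\|\mathbf r\|_1+\|\mathbf r\|_\infty\sum_{i\in T}\big(|g_i|-t\big)\le\frac b{\sqrt K}\|\mathbf g_T\|_1\le b\|\mathbf g_T\|_2.\tag{A.3}$$

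By the Cauchy–Schwarz inequality and (7) with $U=S\cup T$,

$$\langle\mathbf g,\mathbf h\rangle\le a\|\mathbf g_S\|_2+b\|\mathbf g_T\|_2\le R\,\|\mathbf g_{S\cup T}\|_2\le R\,\delta a.\tag{A.4}$$

On the other hand, $\langle\mathbf g,\mathbf h\rangle=a^2-\langle\mathbf A\mathbf u,\mathbf A\mathbf h\rangle\ge a^2-a\sqrt{1+\delta}\,\|\mathbf A\mathbf h\|_2$ by (2). Dividing by $a$, we obtain

$$a\le\delta R+\sqrt{1+\delta}\,\|\mathbf A\mathbf h\|_2.\tag{A.5}$$

*Step 3: conclusion.* The triangle inequality in $\mathbb R^2$, applied to $(a,b)=(a,a)+(0,b-a)$, gives $R\le\sqrt2\,a+(b-a)$. By (A.5), the definition of $b$, and $\|\mathbf h\|_2\le R$,

$$R\le(\sqrt2\,\delta+\rho)R+\sqrt{2(1+\delta)}\,\|\mathbf A\mathbf h\|_2+\frac{2\sigma(\mathbf x)_1}{\sqrt K}.\tag{A.6}$$

Solving for $R$ and using $\|\mathbf h\|_2\le R$ once more yields (8). □
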